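\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\J}{\mathsf{J}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\asym}{skew}

\title{On the Sufficiency of a Strain Penalty for \\ Deterministic Sampling in Flow Matching}
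\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

% ============================================================
\begin{abstract}
% ============================================================
Tao and Choi proposed training flow matching models with a penalty $\alpha\,\E\|S\|_F^2+\beta\,\E\|\Omega\|_F^2$ on the strain $S$ and vorticity $\Omega$ of the velocity field. Their error bound is exponential in the worst-case strain, which this penalty does not control. We prove that, for the law of the samples, the mean-square strain suffices and the dependence is \emph{linear}. First, for every locally Lipschitz field and every conditionally Gaussian path, the total variation error of the Euler sampler is at most the continuity-equation residual plus a constant times $(\text{step size})\times(\text{flow matching loss}+\text{mean-square strain})$. The constant does not depend on the dimension. No bound on the Lipschitz constant, the vorticity or higher derivatives is needed, and the Euler maps need not be invertible. The dependence on both loss and strain is optimal. Second, the strain penalty makes the excess training loss $\Delta$ control the deterministic sampler, which the unpenalized loss does not do. For arbitrary data with a fourth moment, the error due to learning is $O(\sqrt{\Delta/\alpha}+\alpha)$, with a polynomial factor in the dimension and inverse noise level on the second term. A matching lower bound holds for every $\beta$. Thus $\alpha>0$ is necessary, $\beta=0$ is enough, and the optimal rate for this objective is $\Delta^{1/3}$. Third, repeating the penalized fit $j$ times gives the exact rate $\Delta^{j/(2j+1)}$, which approaches the square-root rate of stochastic samplers.
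\end{abstract}

% ============================================================
\section{Introduction}
\label{sec:intro}
% ============================================================

Flow matching~\citep{lipman2023,liu2023} fits a velocity field by least squares and produces samples by integrating it, most simply with Euler's method. \citet{tao2026} asked which features of the fitted field decide the number of function evaluations (NFE) that this takes. They split its Jacobian into a symmetric strain $S$ and an antisymmetric vorticity $\Omega$, and gave a trajectory error bound that grows like $e^{\mu_+}$, where $\mu_+=\sup\lambda_{\max}(S)$. On this basis they added $\alpha\,\E\|S\|_F^2+\beta\,\E\|\Omega\|_F^2$ to the loss and recommended $\alpha>\beta$.

Two gaps separate this proposal from a guarantee. The bound uses a supremum over space, while training controls an average under the training distribution. Moreover, accurate integration helps only if the fitted ODE generates the right law. For deterministic samplers a small least-squares error does not imply this~\citep{li2024sharp}. The sharpest convergence theorems therefore \emph{assume} that derivatives of the fitted field are accurate or uniformly bounded~\citep{li2024sharp,liang2025,liu2025}.

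We close both gaps by measuring the error in the law of the samples.

\begin{itemize}
\item \textbf{Strain enters linearly, through its mean square.} Discretization costs at most a constant times the step size times the sum of the flow matching loss and the mean-square strain. Both are expectations under the training distribution, so they can be estimated on held-out data.

\item \textbf{Vorticity needs no penalty.} It can only increase the Jacobian determinant of a step with small strain, and its mean square is already bounded by the loss and the strain.

\item \textbf{The penalized loss controls the sampler.} Every near-minimizer of the objective of Tao and Choi has the derivative accuracy that the Euler sampler needs, provided $\alpha$ is positive and suitably small.
\end{itemize}

\textbf{Contributions.}
\begin{enumerate}
\item A \textbf{dimension-free linear error bound} (Theorem~\ref{thm:main}) for arbitrary locally Lipschitz fields, time grids and couplings.
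\item A \textbf{guarantee from the training objective alone} (Theorem~\ref{thm:train} and Corollary~\ref{cor:rate}) for the unmodified Euler sampler, with polynomially many steps and no smoothness assumption on the data.
\item \textbf{Matching lower bounds} for the dependence on loss and strain (Proposition~\ref{prop:sharp}) and for the tradeoff in the regularization weight (Theorem~\ref{thm:lower}).
\end{enumerate}

% ============================================================
\section{Background}
\label{sec:background}
% ============================================================

\textbf{Flow Matching.} Fix times $0=t_0<\dots<t_N=1$ and put $h_k=t_{k+1}-t_k$. A \emph{Gaussian path} is a sequence
\[
X_k=M_k+\sigma_kZ,\qquad \sigma_k>0,
\]
where $Z$ has the standard Gaussian law $\gamma$ on $\R^d$, and $(M_0,\dots,M_N)$ is any square-integrable random sequence independent of $Z$. Let $p_k$ be the density of $X_k$. The regression target, the exact field and the slope of the noise level are
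\[
U_k=\frac{X_{k+1}-X_k}{h_k},\qquad v_k^*(x)=\E[U_k\mid X_k=x],\qquad c_k=\frac{\sigma_{k+1}-\sigma_k}{h_k}.
\]
The path is \emph{affine} if $X_k=X(t_k)$, where
\[
X(t)=(1-t)Y_0+tY_1+\sigma(t)Z,\qquad \sigma(t)=\sigma(0)+ct\in[\smin,1],\qquad\smin>0.
\]
Then $U_k=U:=Y_1-Y_0+cZ$ is the usual target, and $|c|\le1$. The coupling of $(Y_0,Y_1)$ is arbitrary, which covers the optimal transport couplings of \citet{tong2024}. The \emph{standard path} of \citet{lipman2023}, used by Tao and Choi, has $Y_0=0$ and $\sigma(t)=1-(1-\smin)t$. There $p_0=\gamma$, and $p_N$ is the data law convolved with $\mathcal N(0,\smin^2I)$.

\textbf{Euler Sampling.} A \emph{field} $v=(v_k)_{k<N}$ is a sequence of locally Lipschitz maps $\R^d\to\R^d$. The sampler draws $\hat x_0\sim p_0$ and sets $\hat x_{k+1}=\hat x_k+h_kv_k(\hat x_k)$. We write $q_k$ for the law of $\hat x_k$, and $\TV(q,p)=\sup_E|q(E)-p(E)|$. The step size relative to the noise is
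\[
\eta_k=h_k/\sigma_{k+1}.
\]

\textbf{Jacobian Decomposition.} For a locally Lipschitz map $w$, let $S[w]=\sym\nabla w$ and $\Omega[w]=\asym\nabla w$ be the symmetric and antisymmetric parts of its Jacobian. They exist almost everywhere.

\textbf{Regular Grids.} For an affine path let $\tau(t)=\int_0^t\dd s/\sigma(s)$ and $T=\tau(1)$. On the standard path, $T=\log(1/\smin)/(1-\smin)$. For $N\ge2T+1$ put $\kappa=T/(N-1)\le\frac12$. The \emph{regular grid} with offset $\zeta\in(0,1)$ is given by $\tau(t_k)=(k-1+\zeta)\kappa$ for $0<k<N$. Since $\dd\log\sigma/\dd\tau=c$, it satisfies
\begin{equation}
\sigma_k\le2\sigma_{k+1},\qquad \eta_k\le2\big(\tau(t_{k+1})-\tau(t_k)\big)\le 2\kappa,\qquad \sum_k\eta_k^2\le4\kappa T.
\label{eq:grid}
\end{equation}
Throughout, $C$ denotes a positive universal constant, and $C_j$ one that depends only on $j$.

% ============================================================
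\section{Main Results: Linear Error Bound}
\label{sec:theory}
% ============================================================

\subsection{Loss and Strain Control the Euler Law}

For a field $v$ we define the \emph{loss}, the \emph{mean-square strain} and the \emph{residual} at step $k$ by
\begin{gather*}
\ell_k(v)=\E\,|v_k(X_k)-U_k|^2,\qquad
s_k(v)=\E\,\big\|\sigma_kS[v_k](X_k)-c_kI\big\|_F^2,\\
\rho_k(v)=\sigma_k\int\big|\Div\big(p_k(v_k-v_k^*)\big)\big|\,\dd x.
\end{gather*}
The term $c_kI$ removes the isotropic strain prescribed by the noise schedule. In any case $s_k\le2\sigma_k^2\,\E\|S[v_k]\|_F^2+2c_k^2d$, so the plain strain penalty bounds $s_k$. On the standard path, $\sigma_kS[v_k]-cI$ is the strain of the model's prediction $\sigma_kv_k(x)-cx$ of the data point. Put
\[
\cE(v)=\sum_{k<N}\eta_k^2\,\big(\ell_k(v)+s_k(v)\big).
\]

\begin{theorem}[Linear Error Bound]
\label{thm:main}
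For every dimension, grid, Gaussian path and field,
\begin{equation}
\boxed{\ \TV(q_N,p_N)\le\frac12\sum_{k<N}\eta_k\,\rho_k(v)+100\,\cE(v).\ }
\label{eq:main}
\end{equation}
Moreover, if $w=v_k-v_k^*$ and $S[w]$ are square integrable under $p_k$, then
\begin{equation}
\rho_k(v)^2\le\E\big[\,|w|^2+\sigma_k^2\|S[w]\|_F^2-\sigma_k^2\|\Omega[w]\|_F^2\,\big](X_k).
\label{eq:residual}
\end{equation}
\end{theorem}

\begin{proof}[Proof sketch.]
Maps contract total variation, so the one-step errors add. Conditionally on $(M_k,M_{k+1})$, an Euler step is a perturbation $z\mapsto z+f(z)$ of a standard Gaussian, and $|f|^2+\|S[f]\|_F^2$ has mean $Q=\eta_k^2(\ell_k+s_k)$. The step may fold space onto itself. We show that it is injective outside a set of probability $O(Q)$, in every dimension. This set depends on the conditioning, but injectivity within each Gaussian component is enough to build a common minorant of the two mixtures. The first-order term of the density ratio is averaged over the components before its absolute value is taken, and this average is the residual. The full proof is in Appendix~\ref{app:main}.
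\end{proof}

On an affine path, $\rho_k/\sigma_k$ is the $L^1$ norm of $\partial_tp+\Div(pv)$ at time $t_k$. The first term of \eqref{eq:main} is thus a Riemann sum for the usual total variation bound on the \emph{exactly integrated} ODE~\citep{li2025unified}. It vanishes for every field that satisfies the continuity equation, however much that field rotates or stretches. The second term accounts for all of the discretization. By \eqref{eq:grid}, on a regular grid it is below $\epsilon$ as soon as
\begin{equation}
N\ \ge\ 1+\frac{400\,T^2}{\epsilon}\,\max_k\,(\ell_k+s_k).
\label{eq:nfe}
\end{equation}

\begin{remark}[Frobenius versus spectral norm]
Tao and Choi treat $\E\|S\|_F^2$ as a computable substitute for $\mu_+$. For the law of the samples no substitution is needed, since \eqref{eq:nfe} holds even when $\mu_+=\infty$. The theorem makes no claim about individual trajectories, whose errors can still grow exponentially.
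\end{remark}

\subsection{The Exact Field}

\begin{proposition}[Strain of the Exact Field]
\label{prop:exact}
Consider an affine path with $(\E|U|^4)^{1/4}\le b\sqrt d$, and a regular grid.

\emph{(i)} For every coupling, $\cE(v^*)\le16\,b^2d^{3/2}\,T^2/(N-1)$.

\emph{(ii)} On the standard path, the average of $\cE(v^*)$ over a uniform offset $\zeta$ is at most $12\,b^2d\,T^2/(N-1)$.
\end{proposition}

The proof is in Appendix~\ref{app:exact}. Data with bounded coordinates have $b=O(1)$. With Theorem~\ref{thm:main}, part (ii) recovers the known count of $\widetilde O(d/\epsilon)$ steps for exact scores~\citep{li2024sharp,liang2025}. Part (i) gives $d^{3/2}$ for general couplings, where the bound of \citet{liu2025} has $d^2$. The next section transfers both counts to trained fields.

% ============================================================
\section{Implications for Regularization}
\label{sec:reg}
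% ============================================================

\subsection{Weighted Jacobian Regularization}

For weights $\alpha,\beta\ge0$ and a reference field $\bar v$, let
\begin{equation}
\cL(v;\bar v)=\sum_{k<N}h_k\,\E\Big[|v_k(X_k)-U_k|^2+\alpha\|S[v_k-\bar v_k](X_k)\|_F^2+\beta\|\Omega[v_k-\bar v_k](X_k)\|_F^2\Big].
\label{eq:objective}
\end{equation}
For $\bar v=0$ this is the objective of Tao and Choi, evaluated on the sampling grid. We say that $v$ results from \emph{$j$ rounds with excess $\Delta$} if there are fields $0=v^{(0)},v^{(1)},\dots,v^{(j)}=v$ with
\[
\cL(v^{(i)};v^{(i-1)})\le\inf_u\cL(u;v^{(i-1)})+\Delta,\qquad i=1,\dots,j,
\]
where the infimum runs over all fields. One round is ordinary penalized training. Further rounds are the iterated Tikhonov method~\citep{engl1996}. They use the same data and require no ODE solves.

\begin{theorem}[The Penalized Loss Controls the Sampler]
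\label{thm:train}
Consider an affine path with $(\E|U|^4)^{1/4}\le b\sqrt d$, where $b\ge1$, and a grid with $\sigma_k\le2\sigma_{k+1}$. Let $0<\alpha\le\smin^2$ and $0\le\beta\le\alpha$. Every field that results from $j$ rounds with excess $\Delta$ satisfies
\begin{equation}
\TV(q_N,p_N)\le C_j\left[\sqrt{\frac\Delta\alpha}+\frac{bd}{\smin}\Big(\frac{\alpha d}{\smin^2}\Big)^{j}\right]+200\,\cE(v^*).
\label{eq:train}
\end{equation}
On the standard path with $j=1$, the same bound holds for every $\beta\ge0$.
\end{theorem}

\begin{proof}[Proof sketch.]
The objective is quadratic, so a near-minimizer is close to the minimizer in a norm that contains $\sqrt\alpha$ times the strain. This gives the first term. Gaussian smoothing gives $v^*$ derivatives of all orders with polynomial mean-square bounds, whatever the data. These bound the bias of the minimizer by the second term. Theorem~\ref{thm:main} asks for no other control of $v-v^*$. The full proof is in Appendix~\ref{app:train}.
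\end{proof}

\subsection{Choosing the Weights}

Balancing the two terms in brackets and applying Proposition~\ref{prop:exact} gives the following.

\begin{corollary}[From Training Loss to Samples]
\label{cor:rate}
In Theorem~\ref{thm:train}, take a regular grid, $0<\Delta\le b^2d$ and $\alpha=(\smin^2/d)\,\big(\Delta/(b^2d)\big)^{1/(2j+1)}$. Then
\[
\TV(q_N,p_N)\le C_j\,\frac{bd}{\smin}\Big(\frac{\Delta}{b^2d}\Big)^{\frac{j}{2j+1}}+\frac{C\,b^2d^{3/2}\,T^2}{N}.
\]
On the standard path, $d^{3/2}$ may be replaced by $d$ on average over the offset.
\end{corollary}

For one round the first term is $C(bd^2\Delta)^{1/3}/\smin$. As $j$ grows, its exponents approach those of $\sqrt{d\Delta}/\smin$. Stochastic samplers have error of order $\sqrt\Delta$~\citep{chen2023,benton2024}. A strain penalty therefore brings the deterministic sampler arbitrarily close to their exponent, without injecting noise.

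\begin{remark}[Competing with the exact field]
\label{rem:compete}
Under the hypotheses of Theorem~\ref{thm:train}, $\cL(v^*;0)-\inf_u\cL(u;0)\le C\alpha^2b^2d^3/\smin^4$. If the model class contains $v^*$, every minimizer of $\cL(\cdot\,;0)$ within the class has at most this excess. The bracket in \eqref{eq:train} then tends to zero with $\alpha$.
\end{remark}

% ============================================================
\section{Gaussian Case: Matching Lower Bounds}
\label{sec:gaussian}
% ============================================================

Take $Y_0=Y_1=0$, so that $p_k=\mathcal N(0,\sigma_k^2I)$. The exact field $v_k^*(x)=cx/\sigma_k$ is an optimal transport field and has $\cE(v^*)=0$. Both theorems are already sharp in this case. The proofs are in Appendix~\ref{app:lower}.

\begin{proposition}[Loss and Strain Are Both Needed]
\label{prop:sharp}
Let $d\ge2$, take any affine path with $Y_0=Y_1=0$ and any grid, and put $H=\sum_k\eta_k^2$. For all $\lambda,\epsilon>0$, each of the following conditions is met by a smooth field with $\TV(q_N,p_N)\ge C^{-1}\min\{1,H\lambda\}$.

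\emph{(i)} $\ell_k=\lambda$ and $s_k=\rho_k=0$ for all $k$.

\emph{(ii)} $s_k\le\lambda$ and $\ell_k,\rho_k\le\epsilon$ for all $k$.
\end{proposition}

The first field adds a rigid rotation to $v^*$. Vorticity does cause Euler error here, and the flow matching loss measures it. The second field adds many small vortices. These are almost invisible to the loss, and the strain measures their effect.

\begin{theorem}[The Tradeoff Is Optimal]
\label{thm:lower}
Take the standard path with $Y_1=0$ and $\smin=\frac12$, in any dimension and on any grid. For all $\alpha,\beta\ge0$, $\Delta>0$ and $j\ge1$, some smooth irrotational field results from $j$ rounds with excess $\Delta$ and has
\[
\TV(q_N,p_N)\ge C_j^{-1}\min\Big\{1,\ \sqrt{\Delta/\alpha}+\alpha^j\Big\},
\]
where $\Delta/0=\infty$.
\end{theorem}

In fixed dimension this matches Theorem~\ref{thm:train}. For the objective of Tao and Choi, the worst error of a field with excess $\Delta$ on this path is therefore
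\begin{equation}
\Theta\Big(\min\big\{1,\ \sqrt{\Delta/\alpha}+\alpha\big\}\Big),\qquad\text{uniformly in }\beta\ge0.
\label{eq:law}
\end{equation}
This gives a precise form to their preference for strain over vorticity. With $\alpha=0$, no vorticity weight yields a guarantee, and neither does a gradient-field parameterization. With $\alpha>0$, the vorticity weight does not change the worst-case order. Minimizing over $\alpha$ shows that the exponent $j/(2j+1)$ in Corollary~\ref{cor:rate} cannot be improved.

% ============================================================
\section{Related Work}
\label{sec:related}
% ============================================================

\textbf{Jacobian regularization.}
Frobenius penalties were used to speed up continuous normalizing flows by \citet{finlay2020}, and were compared with other penalties for diffusion models by \citet{niemann2026}. The separate weights in \eqref{eq:objective} and the question we answer come from \citet{tao2026}. The rate $\Delta^{j/(2j+1)}$ is classical for iterated Tikhonov regularization of linear inverse problems~\citep{engl1996}. Our contribution is to show that it governs the output law of the discrete sampler.

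\textbf{Numerical analysis of generative ODEs.}
The closest results are total variation bounds for deterministic samplers. Up to logarithms and for $N\gtrsim d^2$, \citet{li2024sharp} obtain $d/N+\sqrt d\,\epsilon_{\rm score}+d\,\epsilon_{\rm Jac}$, where $\epsilon_{\rm Jac}$ is an assumed mean error of the Jacobian in operator norm. \citet{liang2025} replace $d/N$ by its analogue for an intrinsic dimension, and also assume accuracy of the gradient of the divergence. Both works follow density ratios through single steps, as we do. For stochastic interpolants~\citep{albergo2025} with general couplings, \citet{liu2025} assume Jacobian accuracy, uniform bounds on two derivatives of the fitted field, and steps small enough to make each Euler map invertible. Theorem~\ref{thm:main} uses only mean squares of the field and its strain, with universal coefficients. Theorem~\ref{thm:train} derives the required accuracy from the objective.

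\textbf{Training error and deterministic samplers.}
That $L^2$ accuracy alone is insufficient is known~\citep{li2024sharp}, so the case $\alpha=0$ of Theorem~\ref{thm:lower} is not new in substance. \citet{huang2024} obtain a fractional power of the $L^2$ error under uniform derivative bounds on the fitted score. \citet{lu2022} and \citet{huang2025} add derivative-matching losses and analyze the continuous-time ODE. \citet{obzherin2026} study how fields with the same marginals differ after discretization, and the rotation in Proposition~\ref{prop:sharp}(i) appears there.

\textbf{Gaussian analysis.}
The density of a nonlinear Gaussian shift goes back to \citet{ramer1974}; see also \citet{ustunel2000}. Lemma~\ref{lem:ibp} is the second-moment formula for the Skorokhod integral~\citep{nualart2006}. Lemma~\ref{lem:inj} is a variant of the dimension-free Lusin--Lipschitz estimate of \citet{ambrosio2018}, and its proof follows their semigroup strategy. The new step is to apply that estimate within each component of a Gaussian mixture while keeping the cancellation between components.

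% ============================================================
\section{Discussion}
\label{sec:discussion}
% ============================================================

\textbf{Implications for model design.}
The quantity $\cE(v)$ can be estimated from training pairs and Jacobian--vector products, without running the sampler. It is a diagnostic for the step count and a criterion for choosing the grid. The residual involves $v^*$ and cannot be estimated in this way. The strain penalty controls it through the excess loss.

\textbf{Limitations.}
The excess $\Delta$ is a population quantity that includes approximation, statistical and optimization errors, and we do not bound it for a particular architecture. The noise level must be positive, so the target is the smoothed data law. The bound is informative when $N$ exceeds the loss and strain summed over all coordinates, so it does not account for perceptual quality at ten steps. We do not claim that the powers of $d$ and $\smin$ in Proposition~\ref{prop:exact}(i) and Theorem~\ref{thm:train} are optimal. Since \eqref{eq:law} is a worst-case statement, a vorticity penalty may still help a particular training run. Higher-order solvers are not treated.

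% ============================================================
\section{Conclusion}
\label{sec:conclusion}
% ============================================================

For the law of the generated samples, the cost of Euler discretization is linear in the flow matching loss and the mean-square strain, with a constant independent of the dimension. As a result, a strain penalty makes the training objective control the deterministic sampler for arbitrary data with a fourth moment. The rate is exactly $\Delta^{1/3}$ after one round, and its exponent tends to $1/2$ under iteration. A vorticity penalty is neither necessary nor sufficient for this guarantee.

% ============================================================
\begin{thebibliography}{99}

\bibitem[Albergo et al.(2025)]{albergo2025}
M.~Albergo, N.~M. Boffi, and E.~Vanden-Eijnden.
\newblock Stochastic interpolants: A unifying framework for flows and diffusions.
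\newblock \emph{J. Mach. Learn. Res.}, 26(209):1--80, 2025.

\bibitem[Ambrosio et al.(2018)]{ambrosio2018}
L.~Ambrosio, E.~Bru\`e, and D.~Trevisan.
\newblock Lusin type approximation of Sobolev by Lipschitz functions, in Gaussian and $\mathrm{RCD}(K,\infty)$ spaces.
\newblock \emph{Adv. Math.}, 339:426--452, 2018.

\bibitem[Benton et al.(2024)]{benton2024}
J.~Benton, V.~De Bortoli, A.~Doucet, and G.~Deligiannidis.
\newblock Nearly $d$-linear convergence bounds for diffusion models via stochastic localization.
\newblock In \emph{ICLR}, 2024.

\bibitem[Chen et al.(2023)]{chen2023}
S.~Chen, S.~Chewi, J.~Li, Y.~Li, A.~Salim, and A.~R. Zhang.
\newblock Sampling is as easy as learning the score: Theory for diffusion models with minimal data assumptions.
\newblock In \emph{ICLR}, 2023.

\bibitem[Engl et al.(1996)]{engl1996}
H.~W. Engl, M.~Hanke, and A.~Neubauer.
\newblock \emph{Regularization of Inverse Problems}.
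\newblock Kluwer, 1996.

\bibitem[Finlay et al.(2020)]{finlay2020}
C.~Finlay, J.-H. Jacobsen, L.~Nurbekyan, and A.~Oberman.
\newblock How to train your neural ODE: The world of Jacobian and kinetic regularization.
\newblock In \emph{ICML}, 2020.

\bibitem[Huang et al.(2024)]{huang2024}
D.~Z. Huang, J.~Huang, and Z.~Lin.
\newblock Convergence analysis of probability flow ODE for score-based generative models.
\newblock \emph{arXiv:2404.09730}, 2024.

\bibitem[Huang et al.(2025)]{huang2025}
Y.~Huang, T.~Transue, S.-H. Wang, W.~Feldman, H.~Zhang, and B.~Wang.
\newblock Improving flow matching by aligning flow divergence.
\newblock In \emph{ICML}, 2025.

\bibitem[Krengel(1985)]{krengel1985}
U.~Krengel.
\newblock \emph{Ergodic Theorems}.
\newblock de Gruyter, 1985.

\bibitem[Li et al.(2024)]{li2024sharp}
G.~Li, Y.~Wei, Y.~Chi, and Y.~Chen.
\newblock A sharp convergence theory for the probability flow ODEs of diffusion models.
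\newblock \emph{arXiv:2408.02320}, 2024.

\bibitem[Li et al.(2025)]{li2025unified}
R.~Li, Q.~Di, and Q.~Gu.
\newblock Unified convergence analysis for score-based diffusion models with deterministic samplers.
\newblock In \emph{ICLR}, 2025.

\bibitem[Liang et al.(2025)]{liang2025}
J.~Liang, Z.~Huang, and Y.~Chen.
\newblock Low-dimensional adaptation of diffusion models: Convergence in total variation.
\newblock \emph{arXiv:2501.12982}, 2025; revised July 2026.

\bibitem[Lipman et al.(2023)]{lipman2023}
Y.~Lipman, R.~T.~Q. Chen, H.~Ben-Hamu, M.~Nickel, and M.~Le.
\newblock Flow matching for generative modeling.
\newblock In \emph{ICLR}, 2023.

\bibitem[Liu et al.(2023)]{liu2023}
X.~Liu, C.~Gong, and Q.~Liu.
\newblock Flow straight and fast: Learning to generate and transfer data with rectified flow.
\newblock In \emph{ICLR}, 2023.

\bibitem[Liu et al.(2025)]{liu2025}
Y.~Liu, R.~Hu, Y.~Chen, and L.~Huang.
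\newblock Finite-time convergence analysis of ODE-based generative models for stochastic interpolants.
\newblock \emph{arXiv:2508.07333}, 2025.

\bibitem[Lu et al.(2022)]{lu2022}
C.~Lu, K.~Zheng, F.~Bao, J.~Chen, C.~Li, and J.~Zhu.
\newblock Maximum likelihood training for score-based diffusion ODEs by high-order denoising score matching.
\newblock In \emph{ICML}, 2022.

\bibitem[Niemann et al.(2026)]{niemann2026}
O.~Niemann, G.~Mart\'inez Mu\~noz, and A.~Su\'arez Gonzalez.
\newblock An analysis of regularization and Fokker--Planck residuals in diffusion models for image generation.
\newblock \emph{arXiv:2604.15171}, 2026.

\bibitem[Nualart(2006)]{nualart2006}
D.~Nualart.
\newblock \emph{The Malliavin Calculus and Related Topics}.
\newblock Springer, 2nd edition, 2006.

\bibitem[Obzherin and Khrulkov(2026)]{obzherin2026}
E.~Obzherin and V.~Khrulkov.
\newblock Finite-step geometry of marginal-preserving velocity fields in generative flows.
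\newblock \emph{arXiv:2610.37936}, 2026.

\bibitem[Ramer(1974)]{ramer1974}
R.~Ramer.
\newblock On nonlinear transformations of Gaussian measures.
\newblock \emph{J. Funct. Anal.}, 15:166--187, 1974.

\bibitem[Tao and Choi(2026)]{tao2026}
C.~Tao and S.-K. Choi.
\newblock On the role of strain and vorticity in numerical integration error for flow matching.
\newblock \emph{arXiv:2605.06680}, 2026.

\bibitem[Tong et al.(2024)]{tong2024}
A.~Tong, K.~Fatras, N.~Malkin, G.~Huguet, Y.~Zhang, J.~Rector-Brooks, G.~Wolf, and Y.~Bengio.
\newblock Improving and generalizing flow-based generative models with minibatch optimal transport.
\newblock \emph{Trans. Mach. Learn. Res.}, 2024.

\bibitem[\"Ust\"unel and Zakai(2000)]{ustunel2000}
A.~S. \"Ust\"unel and M.~Zakai.
\newblock \emph{Transformation of Measure on Wiener Space}.
\newblock Springer, 2000.

\end{thebibliography}

% ============================================================
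\appendix
\section{Complete Proofs: Linear Error Bound}
\label{app:main}
% ============================================================

For a locally Lipschitz $f:\R^d\to\R^d$, put
\[
\delta f(z)=z\cdot f(z)-\Div f(z),\qquad Q(f)=\E_\gamma\big[|f|^2+\|S[f]\|_F^2\big].
\]

\subsection{Gaussian Integration by Parts}

\begin{lemma}
\label{lem:ibp}
If $Q(f)<\infty$, then $\E_\gamma\,\delta f=0$ and
\begin{equation}
\E_\gamma(\delta f)^2+\E_\gamma\|\Omega[f]\|_F^2=Q(f).
\label{eq:ibp}
\end{equation}
In particular, $f\in W^{1,2}(\gamma)$ and $\E_\gamma\|\nabla f\|_F^2\le2Q(f)$.
\end{lemma}

\begin{proof}
First let $f$ be smooth with compact support. The operator $\delta$ is the adjoint of $\nabla$ in $L^2(\gamma)$, and $\partial_i\delta f=f_i+\delta(\partial_if)$. Hence $\E_\gamma\delta f=0$ and
\[
\E_\gamma(\delta f)^2=\E_\gamma[f\cdot\nabla\delta f]=\E_\gamma|f|^2+\E_\gamma\sum_{i,j}\partial_jf_i\,\partial_if_j.
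\]
The last sum is $\|S[f]\|_F^2-\|\Omega[f]\|_F^2$, which proves \eqref{eq:ibp}. Mollification extends this to Lipschitz $f$ with compact support.

In general, take smooth compactly supported cutoffs $0\le\chi_n\le1$, equal to $1$ on the ball of radius $n$, with $|\nabla\chi_n|\le1/n$. Then $Q(\chi_nf-f)\to0$. By \eqref{eq:ibp} applied to differences, $\delta(\chi_nf)$ and $\Omega[\chi_nf]$ are Cauchy in $L^2(\gamma)$. They converge almost everywhere to $\delta f$ and $\Omega[f]$, so both identities pass to the limit.
\end{proof}

\subsection{Injectivity Outside a Small Set}

\begin{lemma}
\label{lem:inj}
If $Q=Q(f)<\infty$, there is a Borel set $G$ with $\gamma(G^c)\le81\,Q$ on which $f$ is differentiable, $\|S[f]\|_F\le\frac12$, and $z\mapsto z+f(z)$ is injective.
\end{lemma}

\begin{proof}
Let $P_tg(z)=\E\,g(e^{-t}z+\sqrt{1-e^{-2t}}\,Z)$ be the Ornstein--Uhlenbeck semigroup. Its kernel with respect to $\gamma(\dd y)$ is
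\[
(1-e^{-2t})^{-d/2}\exp\Big(\frac{|z|^2}2-\frac{|z-e^{-t}y|^2}{2(1-e^{-2t})}\Big).
\]
This formula shows that, for $g\in L^1(\gamma)$, the function $P_tg(z)$ is finite and smooth for $t>0$, and tends to $g(z)$ as $t\to0$ if $g$ is continuous. Put $g=\|\nabla f\|_F^2$ and
\[
A(z)=\int_0^\infty|\partial_tP_tf(z)|^2\,\dd t,\qquad B(z)=\sup_{u>0}\frac1u\int_0^uP_tg(z)\,\dd t.
\]

Let $f=\sum_nf^{[n]}$ be the Hermite expansion, so that $P_tf=\sum_ne^{-nt}f^{[n]}$. By Lemma~\ref{lem:ibp},
\[
\E_\gamma A=\frac12\sum_nn\,\E_\gamma|f^{[n]}|^2=\frac12\E_\gamma g\le Q.
\]
Hopf's maximal inequality~\citep[Chapter~1]{krengel1985} states that a Markov operator $P$ preserving $\gamma$ satisfies $\gamma\big(\sup_n\frac1n\sum_{i<n}P^ig>\lambda\big)\le\E_\gamma g/\lambda$ for $g\ge0$. Apply it to $P=P_{1/m}$, let $m\to\infty$, and use Fatou's lemma. This gives $\gamma(B>\lambda)\le2Q/\lambda$.

Take $\lambda=1/25$. Let $G$ be the set of differentiability points of $f$ at which $A\le\lambda$, $B\le\lambda$ and $\|S[f]\|_F\le\frac12$. Then $\gamma(G^c)\le(25+50+4)Q\le81Q$.

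Let $z,z'\in G$ and $r=|z-z'|>0$. Since $B(z)\le\lambda$, there is $t\in[r^2/2,r^2]$ with $P_tg(z)\le2\lambda$. By Cauchy--Schwarz in time,
\begin{equation}
|P_tf(z)-f(z)|\le r\sqrt\lambda,\qquad|P_tf(z')-f(z')|\le r\sqrt\lambda.
\label{eq:time}
\end{equation}
Let $V\sim\mathcal N(e^{-t}z,(1-e^{-2t})I)$. Let $W$ be the likelihood ratio of $\mathcal N(e^{-t}z',(1-e^{-2t})I)$ to this law, evaluated at $V$. Since $r^2/(2t)\le1$,
\[
\operatorname{Var}W=\exp\Big(\frac{r^2}{e^{2t}-1}\Big)-1\le\exp\Big(\frac{r^2}{2t}\Big)-1\le\frac{r^2}t.
\]
The Gaussian Poincar\'e inequality gives $\E|f(V)-\E f(V)|^2\le(1-e^{-2t})P_tg(z)\le4t\lambda$. Therefore
\[
|P_tf(z')-P_tf(z)|=\big|\E\big[(W-1)(f(V)-\E f(V))\big]\big|\le2r\sqrt\lambda.
\]
With \eqref{eq:time} we obtain $|f(z)-f(z')|\le4r\sqrt\lambda=\frac45r$. Hence $z+f(z)\ne z'+f(z')$.
\end{proof}

\subsection{Vorticity Increases the Determinant}

\begin{lemma}
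\label{lem:det}
If $S$ is symmetric with $\|S\|_F\le\frac12$ and $\Omega$ is antisymmetric, then
\[
\det(I+S+\Omega)\ge\det(I+S)\ge\exp\big(\tr S-\|S\|_F^2\big).
\]
\end{lemma}

\begin{proof}
The matrix $\Omega'=(I+S)^{-1/2}\Omega(I+S)^{-1/2}$ is antisymmetric, so its nonzero eigenvalues form purely imaginary conjugate pairs. Thus $\det(I+\Omega')\ge1$, which is the first inequality. For the second, apply $\log(1+x)\ge x-x^2$, valid for $|x|\le\frac12$, to the eigenvalues of $S$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $F(x)=x+h_kv_k(x)$. Since $q_{k+1}=F_\#q_k$ and pushforward contracts total variation,
\[
\TV(q_{k+1},p_{k+1})\le\TV(q_k,p_k)+\TV(F_\#p_k,p_{k+1}).
\]
As $q_0=p_0$, it suffices to prove
\begin{equation}
\TV(F_\#p_k,p_{k+1})\le\tfrac12\eta_k\rho_k+91\,Q,\qquad Q:=\eta_k^2(\ell_k+s_k).
\label{eq:onestep}
\end{equation}
We may assume $Q<\infty$. Drop the index $k$, and mark the index $k+1$ by a prime.

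\textbf{Step 1: One Gaussian component.}
Let $\theta=(M,M')$ have law $\pi$. Let $\varphi_\theta$ and $\varphi_\theta'$ be the densities of $\mathcal N(M,\sigma^2I)$ and $\mathcal N(M',\sigma'^2I)$, so that $p=\int\varphi_\theta\,\dd\pi$ and $p'=\int\varphi_\theta'\,\dd\pi$. Write $x=M+\sigma z$ and define
\[
u_\theta(x)=\frac{M'-M}h+cz,\qquad f_\theta(z)=\eta\,\big(v(x)-u_\theta(x)\big).
\]
Then $U=u_\theta(X)$, and
\begin{equation}
F(M+\sigma z)=M'+\sigma'\big(z+f_\theta(z)\big),\qquad\nabla f_\theta(z)=\eta\,\big(\sigma\nabla v(x)-cI\big).
\label{eq:shift}
\end{equation}
In particular $\int Q(f_\theta)\,\dd\pi=Q$.

Let $G_\theta$ be the set of Lemma~\ref{lem:inj} for $f_\theta$, taken empty on the null set where $Q(f_\theta)=\infty$. Let $\Gamma(\theta,x)$ be the indicator of $z\in G_\theta$. It is jointly measurable, because the functions $A$ and $B$ defining $G_\theta$ are. Under the joint law of $(\theta,X)$, Lemmas~\ref{lem:ibp} and~\ref{lem:inj} give
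\begin{equation}
\E(1-\Gamma)\le81\,Q,\qquad\E\,\delta f_\theta(Z)=0,\qquad\E\big(\delta f_\theta(Z)\big)^2\le Q.
\label{eq:moments}
\end{equation}
By \eqref{eq:shift}, the density ratio along the step is
\[
\Lambda(\theta,x):=\frac{\varphi_\theta'(F(x))\,|\det\nabla F(x)|}{\varphi_\theta(x)}=|\det(I+\nabla f_\theta)|\,\exp\big(-z\cdot f_\theta-\tfrac12|f_\theta|^2\big).
\]
Where $\Gamma=1$, Lemma~\ref{lem:det} and $e^y\ge1+y$ give $\Lambda\ge1-\delta f_\theta-|f_\theta|^2-\|S[f_\theta]\|_F^2$. Hence, for either value of $\Gamma$,
\begin{equation}
1-\Lambda\Gamma\le\delta f_\theta+(1-\Gamma)\big(1+|\delta f_\theta|\big)+|f_\theta|^2+\|S[f_\theta]\|_F^2.
\label{eq:pointwise}
\end{equation}

\textbf{Step 2: A common minorant of the mixtures.}
Put
\[
\psi(x)=\E[\Lambda\Gamma\mid X=x]=\frac{|\det\nabla F(x)|}{p(x)}\int\varphi_\theta'(F(x))\,\Gamma(\theta,x)\,\pi(\dd\theta),
\]
and let $\nu$ be the measure with density $\min\{1,\psi\}\,p$. Clearly $F_\#\nu\le F_\#p$. For each $\theta$, the locally Lipschitz map $F$ is injective on $M+\sigma G_\theta$. By Tonelli's theorem and the area formula, every Borel set $E$ satisfies
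\[
F_\#\nu(E)\le\int\!\!\int_{M+\sigma G_\theta}\mathbf 1_E(F(x))\,\varphi_\theta'(F(x))\,|\det\nabla F(x)|\,\dd x\,\pi(\dd\theta)\le\int\!\!\int_E\varphi_\theta'(y)\,\dd y\,\pi(\dd\theta)=p'(E).
\]
So $F_\#\nu$ lies below both probability measures, and
\[
\TV(F_\#p,p')\le1-\nu(\R^d)=\E\big(1-\psi(X)\big)_+.
\]
Condition \eqref{eq:pointwise} on $X$, take positive parts, and use \eqref{eq:moments} with Cauchy--Schwarz. Since $\E[\delta f_\theta\mid X]$ has mean zero, we obtain
\[
\TV(F_\#p,p')\le\tfrac12\,\E\,\big|\E[\delta f_\theta\mid X]\big|+81\,Q+9\,Q+Q.
\]

\textbf{Step 3: The first-order term.}
Since $\sigma\nabla\varphi_\theta=-z\varphi_\theta$, we have $\varphi_\theta\,\delta f_\theta=-\eta\sigma\Div\big(\varphi_\theta(v-u_\theta)\big)$ wherever $v$ is differentiable. Also $\int\varphi_\theta u_\theta\,\dd\pi=pv^*$. The $x$-derivatives of $\varphi_\theta$ and $\varphi_\theta u_\theta$ are bounded by a constant times $1+|M'-M|$, so we may integrate in $\theta$ under the divergence:
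\[
p(x)\,\E[\delta f_\theta\mid X=x]=-\eta\sigma\Div\big(p(v-v^*)\big)(x).
\]
Thus $\E|\E[\delta f_\theta\mid X]|=\eta\rho$. This proves \eqref{eq:onestep}, and hence \eqref{eq:main}.

For \eqref{eq:residual}, put $w_\theta(z)=w(M+\sigma z)$. The same computation gives $\sigma\Div(pw)=-p\,\E[\delta w_\theta\mid X=\cdot\,]$. Jensen's inequality yields $\rho^2\le\E(\delta w_\theta(Z))^2$, and \eqref{eq:ibp} identifies this with the right side of \eqref{eq:residual}. \qed

% ============================================================
\section{Complete Proofs: Regularization}
\label{app:reg}
% ============================================================

\subsection{Differentiating Posterior Averages}

Fix an affine path and a time $t$. Write $X=M+\sigma Z$ for $X(t)$, $p$ for its density, and $D=\sigma\nabla$. Given $X=x$, take independent copies $(Y_0^i,Y_1^i)$, $i\ge1$, from the conditional law of $(Y_0,Y_1)$. Write $\langle\cdot\rangle$ for the expectation over these copies, and put
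\[
M^i=(1-t)Y_0^i+tY_1^i,\qquad Z^i=(x-M^i)/\sigma,\qquad U^i=Y_1^i-Y_0^i+cZ^i.
\]
Then $DZ^i=I$, $DU^i=cI$, $D\log p=-\langle Z^1\rangle$ and $v^*=\langle U^1\rangle$. When $x\sim p$, each pair $(Z^i,U^i)$ has the law of $(Z,U)$.

The logarithm of the posterior weight of copy $i$ has $D$-gradient $\langle Z^1\rangle-Z^i$. So if $g$ is a scalar polynomial in the coordinates of $Z^1,U^1,\dots,Z^r,U^r$, of total degree at most one in the $U^i$, then
\begin{equation}
D\langle g\rangle=\langle Dg\rangle-\sum_{i\le r}\big\langle g\,(Z^i-Z^{r+1})\big\rangle.
\label{eq:replica}
\end{equation}
Differentiation under the integral is justified because a Gaussian density times a polynomial is bounded and $Y_1-Y_0$ is integrable. All such averages are smooth in $x$. In particular,
\begin{equation}
Dv^*=cI+K,\qquad K(x)=\E[RZ^\top\mid X=x],\qquad R=v^*(X)-U.
\label{eq:K}
\end{equation}

\subsection{Proof of Proposition~\ref{prop:exact}}
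\label{app:exact}

Write $\ell^*=\E|R|^2$ and $s^*=\E\|\sym K\|_F^2$ for the loss and mean-square strain of the exact field at time $t$. We have $\ell^*\le\E|U|^2\le b^2d$.

(i) For fixed $(Y_0,Y_1)$, the Jacobian of $R$ as a function of $Z$ is $K$, by \eqref{eq:K}. Integrate by parts in $Z$, and then condition on $X$:
\[
\E\big[(|Z|^2-d)\,|R|^2\big]=2\,\E[R\cdot KZ]=2\,\E\|K\|_F^2.
\]
All terms are integrable, since $R\in L^4$ and hence $K\in L^3$. Now $\E(|Z|^2-d)^2=2d$ and $(\E|R|^4)^{1/2}\le4b^2d$, so Cauchy--Schwarz gives $s^*\le2\sqrt2\,b^2d^{3/2}$. Therefore $\ell^*+s^*\le4b^2d^{3/2}$, and \eqref{eq:grid} gives the claim.

(ii) On the standard path $\sigma(t)=1+ct$ and $U=(Y_1+cX)/\sigma$. Put $\Sigma=\operatorname{Cov}(Y_1\mid X(t))$ and $m(t)=\E\tr\Sigma$. Then $\ell^*=m/\sigma^2$ and $K=t\Sigma/\sigma^2$. We use the covariance identity of stochastic localization~\citep{benton2024}: the derivative of $m$ with respect to the signal-to-noise ratio $t^2/\sigma(t)^2$ is $-\E\|\Sigma\|_F^2$. It gives $m'=-2t\,\E\|\Sigma\|_F^2/\sigma^3$, that is, $s^*=-tm'/(2\sigma)$. Integrating by parts and dropping a nonpositive boundary term,
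\[
\int_0^Ts^*\,\dd\tau=-\int_0^1\frac{t\,m'}{2\sigma^2}\,\dd t\le\int_0^1m\,\frac{2-\sigma}{2\sigma^3}\,\dd t\le\int_0^T\ell^*\,\dd\tau\le b^2d\,T.
\]
At $t=0$ we have $s^*=0$. For $0<k<N$ the point $\tau(t_k)$ is uniform on $((k-1)\kappa,k\kappa)$. Since $\eta_k\le2\kappa$, the average of $\cE(v^*)$ is at most
\[
4\kappa^2b^2d+4\kappa\int_0^T(\ell^*+s^*)\,\dd\tau\le12\,\kappa T\,b^2d.\qed
\]

\subsection{Higher Derivatives of the Exact Field}

Assume the hypotheses of Theorem~\ref{thm:train}, and keep one time fixed. Let $\|\cdot\|$ be the $L^2(p)$ norm, with the Frobenius norm on matrices. Put $\varepsilon=\alpha/\sigma^2\le1$ and $\varepsilon'=\beta/\sigma^2$. The penalty is the quadratic form of
\[
a(u,w)=\E_p\big[\varepsilon\sym Du:\sym Dw+\varepsilon'\asym Du:\asym Dw\big].
\]
For a matrix field $\Xi$ and a vector field $u$, define
\[
(D^*\Xi)_i=-\sum_l\big(D_l\Xi_{il}+\Xi_{il}D_l\log p\big),\qquad\cA u=D^*\big(\varepsilon\sym Du+\varepsilon'\asym Du\big).
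\]
Suppose that $u$ is smooth with $Du,\cA u\in L^2(p)$, and that $w$ is locally Lipschitz with $\|w\|^2+a(w,w)<\infty$. Integrating by parts against $\chi_nw$, with the cutoffs of Lemma~\ref{lem:ibp}, and letting $n\to\infty$ gives
\begin{equation}
a(u,w)=\E_p[\cA u\cdot w].
\label{eq:adjoint}
\end{equation}

\begin{lemma}
\label{lem:deriv}
If $\beta\le\alpha$, then for every $j\ge0$ the field $\cA^jv^*$ is smooth, and
\[
\|\cA^jv^*\|\le C_j\,b\,\varepsilon^jd^{\,j+1/2},\qquad\|D\cA^jv^*\|\le C_j\,b\,\varepsilon^jd^{\,j+1}.
\]
On the standard path, $\cA v^*$ does not depend on $\beta\ge0$ and is a gradient field.
\end{lemma}

\begin{proof}
Call each vector $Z^i$ or $U^i/b$ a \emph{letter}. The $D$-Jacobian of a letter is $I$ times a number of modulus at most one. A \emph{monomial of order $n$} is a product of at most $n$ factors, each equal to $d$ or to the inner product of two letters. For such a monomial $m$ and letters $W,W'$, call $\langle mW\rangle$ a \emph{vector term} of order $n$, and call $\langle mWW'^\top\rangle$ and $\langle mI\rangle$ \emph{matrix terms} of order $n$. We require that each term contain at most one occurrence of a letter $U^i/b$.

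By \eqref{eq:replica} and the product rule, $D$ maps a vector term of order $n$ to a linear combination of matrix terms of order $n$. Transposition preserves matrix terms. Next, $D^*$ maps a matrix term of order $n$ to a linear combination of vector terms of order $n+1$. Indeed, the factor $D\log p$ and the sum in \eqref{eq:replica} multiply the matrix by a letter $Z^i$, which creates at most one inner product. The remaining contribution is the divergence inside the bracket. For $mI$ it is $Dm$, and for $mWW'^\top$ it is
\[
(W'\cdot Dm)\,W+m\,(DW)W'+m\tr(DW')\,W.
\]
None of these operations adds a letter $U^i/b$. The number of terms produced and their coefficients are bounded in terms of $n$ and the number of copies involved.

Now $v^*/b$ is a vector term of order $0$, and $\varepsilon'\le\varepsilon$. Hence $\cA^jv^*/(b\varepsilon^j)$ is a combination of at most $C_j$ vector terms of order $j$, with coefficients at most $C_j$. Its $D$-Jacobian is a similar combination of matrix terms of order $j$. Apply Jensen's and H\"older's inequalities, placing the letter $U^i/b$ in $L^4$ and using Gaussian moments for the others. Each letter contributes at most $C_j\sqrt d$, and $\|I\|_F=\sqrt d$. This gives both bounds.

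On the standard path, $K=0$ at $t=0$. For $t>0$ we have $K=t\Sigma/\sigma^2$ and $D^2\log p=-I+t^2\Sigma/\sigma^2$. So $Dv^*$ is a linear combination of $I$ and $D^2\log p$. It is symmetric, which gives $\cA v^*=\varepsilon D^*Dv^*$ for every $\beta$. Both
\[
D^*I=-D\log p\qquad\text{and}\qquad D^*D^2\log p=-D\big(\tr D^2\log p+\tfrac12|D\log p|^2\big)
\]
are gradients.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:train}}
\label{app:train}

The objective \eqref{eq:objective} decouples over $k$. Let $\Delta_{k,i}\ge0$ be the excess of the $k$th expectation over its infimum in round $i$, so that $\sum_kh_k\Delta_{k,i}\le\Delta$. Fix $k$, and use the notation above at time $t_k$.

\textbf{Step 1: The error recursion.}
Let $\cH$ be the Hilbert completion of the locally Lipschitz maps with finite norm $\|w\|_\cH^2=\|w\|^2+a(w,w)$. Define the self-adjoint operator $\J$ on $\cH$ by $(\J u,w)_\cH=a(u,w)$. Then $0\le\J\le I$, and $((I-\J)u,w)_\cH=\E_p[u\cdot w]$.

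Put $e_i=v_k^{(i)}-v_k^*$, so that $e_0=-v^*$. Up to an additive constant, the objective of round $i$ at the field $v^*+e$ is $\|e\|^2+a(e-e_{i-1},e-e_{i-1})$. By induction each $e_i$ lies in $\cH$. The objective differs from $\|e-\J e_{i-1}\|_\cH^2$ by a constant, and locally Lipschitz maps are dense in $\cH$. Hence $\|e_i-\J e_{i-1}\|_\cH^2=\Delta_{k,i}$. Since $\J$ is a contraction,
\begin{equation}
\|e_j+\J^jv^*\|_\cH\le\sum_{i=1}^j\sqrt{\Delta_{k,i}}.
\label{eq:noise}
\end{equation}

\textbf{Step 2: The bias.}
Consider the norm
\[
\|w\|_\star^2=\|w\|^2+\varepsilon^{-1}a(w,w)=\big((I-\J+\varepsilon^{-1}\J)w,w\big)_\cH.
\]
Because $\varepsilon\le1$, it satisfies
\begin{equation}
\|w\|^2+\|\sym Dw\|^2\le\|w\|_\star^2\le\varepsilon^{-1}\|w\|_\cH^2.
\label{eq:norms}
\end{equation}
By the spectral theorem, $I-\J$ is a contraction for $\|\cdot\|_\star$. Identity \eqref{eq:adjoint} says that $\J u=(I-\J)\cA u$ for $u=\cA^iv^*$ with $i<j$. Iterating gives $\J^jv^*=(I-\J)^j\cA^jv^*$. Therefore
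\[
\|\J^jv^*\|_\star^2\le\|\cA^jv^*\|_\star^2\le\|\cA^jv^*\|^2+\|D\cA^jv^*\|^2.
\]
The last inequality holds if $\beta\le\alpha$. On the standard path with $j=1$ it holds for every $\beta$, because $D\cA v^*$ is symmetric. Combining Lemma~\ref{lem:deriv}, \eqref{eq:noise} and \eqref{eq:norms}, we find that $n_k:=\|e_j\|_\star$ satisfies
\[
n_k\le\frac{\sigma_k}{\sqrt\alpha}\sum_{i=1}^j\sqrt{\Delta_{k,i}}+C_j\,bd\,\Big(\frac{\alpha d}{\sigma_k^2}\Big)^j.
\]

\textbf{Step 3: Summation.}
We have $\eta_k\le2h_k/\sigma_k$ and $\sum_kh_k=1$. By Cauchy--Schwarz,
\[
\Phi:=\sum_k\eta_kn_k\le2j\sqrt{\frac\Delta\alpha}+C_j\,\frac{bd}{\smin}\Big(\frac{\alpha d}{\smin^2}\Big)^j.
\]
By \eqref{eq:residual} and \eqref{eq:norms}, $\rho_k(v)\le n_k$. The triangle inequality gives $\ell_k(v)+s_k(v)\le2\ell_k(v^*)+2s_k(v^*)+2n_k^2$, and so $\cE(v)\le2\cE(v^*)+2\Phi^2$. Theorem~\ref{thm:main} now yields
\[
\TV(q_N,p_N)\le\tfrac12\Phi+200\,\Phi^2+200\,\cE(v^*).
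\]
If $\Phi\le1$, this is at most $201\,\Phi+200\,\cE(v^*)$. If $\Phi>1$, the latter bound holds because $\TV\le1$. This proves \eqref{eq:train}. \qed

\medskip
For Remark~\ref{rem:compete}, Step 1 shows that the excess of $v^*$ at time $t_k$ in the first round is $\|\J v^*\|_\cH^2$. This equals $\|(I-\J)\cA v^*\|_\cH^2\le((I-\J)\cA v^*,\cA v^*)_\cH=\|\cA v^*\|^2$, and Lemma~\ref{lem:deriv} applies.

% ============================================================
\section{Complete Proofs: Lower Bounds}
\label{app:lower}
% ============================================================

We use the elementary fact that two centered Gaussian laws on $\R$ whose variances have ratio at least $1+u$ are at total variation distance at least $C^{-1}\min\{1,u\}$.

\subsection{Proof of Proposition~\ref{prop:sharp}}

Take $v_k(x)=cx/\sigma_k+w(x/\sigma_k)$. The rescaled iterates $\xi_k=\hat x_k/\sigma_k$ obey $\xi_{k+1}=\xi_k+\eta_kw(\xi_k)$. They start from $\gamma$, and their target law is also $\gamma$. Moreover,
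\[
\ell_k=\E_\gamma|w|^2,\qquad s_k=\E_\gamma\|S[w]\|_F^2,\qquad\rho_k=\E_\gamma|\delta w|.
\]
Our maps $w$ involve only the first two coordinates, so we may take $d=2$. Write $\xi^\perp$ for $\xi$ rotated by a right angle. For $\omega>0$ put $\Pi=\prod_k(1+\eta_k^2\omega^2)\ge1+H\omega^2$.

(i) Let $w(\xi)=\omega\xi^\perp$ with $2\omega^2=\lambda$. Then $\ell_k=\lambda$ and $s_k=\rho_k=0$, while $\xi_N\sim\mathcal N(0,\Pi I)$. The claim follows from the fact above.

(ii) Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,\frac12]$ and vanishes on $[\frac23,\infty)$. For $r>0$, on each disc of radius $r$ with center $o\in2r\mathbb Z^2$, set
\[
w(\xi)=\omega\,\chi(|\xi-o|/r)\,(\xi-o)^\perp,
\]
and set $w=0$ elsewhere. Then $\Div w=0$, $|w|\le\omega r$, and $\|S[w]\|_F^2\le C'\omega^2$ for a universal $C'$. Choose $\omega^2=\min\{\lambda/C',1/H\}$. Then $s_k\le\lambda$, and $\ell_k,\rho_k\to0$ as $r\to0$.

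A step multiplies the distance to the center by $(1+\eta_k^2\omega^2\chi^2)^{1/2}\in[1,\sqrt2]$, and it moves only points within $2r/3$ of the center. So each disc is invariant, and distances to its center never decrease. Let $E$ be the union of the concentric discs of radius $r/2$. Then $\xi_N\in E$ exactly when $\xi_0$ is within $r/(2\sqrt\Pi)$ of a center. As $r\to0$, we have $\gamma(E)\to\pi/16$ and $\mathbb P(\xi_N\in E)\to\pi/(16\Pi)$. Since $H\omega^2\le1$, the difference of these limits is at least $\pi H\omega^2/32$. Taking $r$ small proves the claim. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\textbf{The bias term.}
Here $\sigma(t)=1-t/2$ and $v_k^*(x)=-\lambda_k^*x$, with $\lambda_k^*=1/(2\sigma_k)$. Suppose that the reference field at step $k$ is $-\bar\lambda x$. Since $\E\Div w(X_k)=\E[X_k\cdot w(X_k)]/\sigma_k^2$, the first variation of the convex objective vanishes at $-\lambda x$ when $\sigma_k^2(\lambda_k^*-\lambda)=\alpha(\lambda-\bar\lambda)$. Thus, for every $\beta$, exact minimization in each of $j$ rounds produces $v_k(x)=-\lambda_kx$ with
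\[
\lambda_k^*-\lambda_k=\lambda_k^*\Big(\frac\alpha{\sigma_k^2+\alpha}\Big)^j.
\]
The Euler iterates are $\hat x_k=r_k\hat x_0$, where $r_0=1$, $0<r_{k+1}\le r_k$, and
\[
\frac{r_{k+1}}{r_k}=1-h_k\lambda_k=\frac{\sigma_{k+1}}{\sigma_k}\left[1+\frac{h_k}{2\sigma_{k+1}}\Big(\frac\alpha{\sigma_k^2+\alpha}\Big)^j\right].
\]
Hence $r_N/\sigma_N\ge1+\frac12(\alpha/(1+\alpha))^j$, and $\TV(q_N,p_N)\ge C_j^{-1}\min\{1,\alpha^j\}$.

\textbf{The excess term.}
Let $\vartheta=\min\{1,\sqrt{\Delta/(2\alpha)}\}$. In the last round, add to the minimizer the gradient field
\[
w_k(x)=-\frac{\vartheta\,r_{k+1}}n\,\sin\Big(\frac{nx_1}{r_k}\Big)\,(1,0,\dots,0).
\]
The excess is $\sum_kh_k\,\E\big[|w_k|^2+\alpha\|S[w_k]\|_F^2\big]\le\vartheta^2(n^{-2}+\alpha)$, which is at most $\Delta$ for large $n$. The phase $\phi_k=n(\hat x_k)_1/r_k$ of the new sampler obeys
\[
\phi_{k+1}=\phi_k-h_k\vartheta\sin\phi_k.
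\]
Since $h_k\vartheta\le1$, this map is nondecreasing. It is odd, commutes with translation by $2\pi$, and maps $[0,\pi/2]$ into itself. On $[\pi/2,(\pi+\vartheta)/2]$ it lowers the phase by at least $h_k\vartheta/2$. As $\sum_kh_k=1$, every initial phase within $(\pi+\vartheta)/2$ of $2\pi\mathbb Z$ ends within $\pi/2$ of $2\pi\mathbb Z$.

Let $E_n=\{x:\cos(nx_1/r_N)\ge0\}$. As $n\to\infty$, the product of $n$ and a fixed nondegenerate Gaussian variable becomes uniform modulo $2\pi$. Therefore $p_N(E_n)\to\frac12$, while $\liminf_nq_N(E_n)\ge\frac12+\frac\vartheta{2\pi}$. For large $n$ this gives $\TV(q_N,p_N)\ge\vartheta/7$. Whichever of the two fields has the larger error satisfies the theorem. \qed

\end{document}
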